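# Covert Embedding in a Given Linear Code: Supercodes Are Optimal on Symmetric Channels at Almost Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication under the cover of a given binary linear code. The receiver and the warden observe finite binary-input symmetric channels, and the warden's channel has no zero transition probability. The receiver can decode the innocent code, while the warden may or may not be able to. For every sequence of such codes, and all but countably many noise levels of the warden, we determine the covert capacity. It is the largest information rate that the receiver obtains about the cosets of the innocent code inside a linear supercode that leaks at most one bit to the warden. It is achieved by a linear encoder that uses no key and hides every covert message individually. It does not increase with unlimited keys, nonlinear or stochastic encoders, or a divergence budget of $o(\log n)$. We also prove a finite-length extension of the square-root bound to all linear innocent codes. Up to a factor $O(n^\eta)$ for any $\eta>0$, and an arbitrarily small increase of the warden's noise, the number of covert bits is at most the best ratio of a supercode's added dimension to the square root of its leakage.

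## I. Introduction

A transmitter that must appear silent to a warden can typically deliver only $O(\sqrt n)$ bits in $n$ channel uses [1]–[3]. A natural way to try to do better is to hide behind traffic that the warden already permits. Arumugam and Bloch [4] formalized this idea by taking the innocent behavior to be the use of a public codebook. They found that the square-root law persists, and they computed its constant.

Two features of their model leave the value of such cover undecided. First, the innocent and covert codes are designed together, and embedding in a fixed code is explicitly set aside. Second, covertness is measured given the common message, so the warden effectively knows the innocent codeword. Kibloff, Perlaza, and Wang [5] treat a given broadcast code that is meant to be decoded by the warden as well, and they also obtain square-root scaling. The multiuser results of [6], [7] concern the same regime. At the other extreme, a random codebook of rate above the warden's capacity supports a positive hidden rate, by the resolvability argument of Hou and Kramer [8].

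A given code need not resemble either extreme. A warden who cannot decode may still test parity checks, decode part of the message, or combine many faint correlations. In response, the transmitter may choose any nonlinear, key-dependent perturbation that evades these tests. We ask what the optimal covert rate is for an arbitrary linear code.

Our answer is that, over symmetric channels, a positive covert rate has only one source: the innocent code must lie in a larger linear code that the warden cannot tell from it. More precisely, assume that the receiver can decode the innocent code and that the warden's transition probabilities are positive.

- Any reliable covert scheme can be replaced by a keyless linear supercode scheme of the same rate, which is covert against every strictly noisier warden. This gives an exact formula for the covert capacity at all but countably many noise levels (Theorem 1).
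- At any blocklength, the number of covert bits is bounded in terms of the dimensions and leakages of supercodes (Theorem 4). The bound loses a factor $O(n^\eta)$ and uses a slightly noisier warden. It has the correct exponent on examples whose optimal throughput is $n^{\theta+o(1)}$, for any $\theta\in(1/2,1)$.

The optimality of linear schemes contrasts with the square-root regime, in which linear codes cannot achieve the covert capacity [9]. Our formula is not single-letter, and Example 1 shows that the answer depends on more than the rate of the code. We make no claim of equality at the exceptional noise levels.

The achievability scheme is Wyner's coset coding [10]. The main work is in the converse, which must extract a subspace from an arbitrary input distribution. We attach to that distribution a supercode whose leakage the covert signal reduces by a fixed factor. This step uses the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao [11], together with a theorem and a local-to-global idea of Cohen and Zakharov [12]. We then show that an undetectable signal can hardly reduce leakage more than a little extra noise does. This step combines Marton's sequential coupling [13] with the shifted composition rule of Altschuler and Chewi [14]. The two facts are compatible only if the leakage is small.

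Section II fixes notation and Section III defines the model. Section IV states the tools, and Section V proves the main results. Three lemmas are proved in the appendices.

## II. Notation

Logarithms are to base 2. We write $\mathbb H$, $\mathbb I$, $\mathbb D$, and $\mathbb H_b$ for entropy, mutual information, Kullback–Leibler divergence, and binary entropy. The variational distance is $\mathbb V(P,Q)=\frac12\sum_z|P(z)-Q(z)|$, and Pinsker's inequality reads $\mathbb D\ge 2(\log e)\mathbb V^2$.

All vector spaces are finite-dimensional over $\mathbb F_2$. For a subspace $A$, the coset of $x$ is $x\bmod A$, and $U_A$ is uniform on $A$ and independent of all variables previously introduced. A *supercode* of a linear code $C\subseteq\mathbb F_2^n$ is a subspace $C'$ with $C\subseteq C'\subseteq\mathbb F_2^n$.

## III. Channel model

A *symmetric channel* maps $x\in\mathbb F_2$ to $(x+N,\Theta)$, where $(N,\Theta)$ is finitely valued and independent of $x$, and $\mathbb P(N=1|\Theta)\le\frac12$. Every finite binary-input output-symmetric channel is equivalent to one of this form. The *shift* of an output $z=(a,\theta)$ by $x$ is $z+x=(a+x,\theta)$, and sequences are shifted coordinatewise.

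Alice is connected to Bob and Willie by memoryless symmetric channels with output alphabets $\mathcal Y$ and $\mathcal Z$. Bob's channel is otherwise arbitrary. Willie's output distributions satisfy $Q_0\ne Q_1$ and $q\triangleq\min_zQ_0(z)>0$. We set $b\triangleq q^{-3}$.

Let $\omega=(Q_0+Q_1)/2$. Let $R_s$ be the kernel that keeps a symbol with probability $e^{-s}$ and otherwise replaces it with a sample from $\omega$. It acts independently on the coordinates of a sequence and commutes with shifts. Willie's channel at *noise level* $t\ge0$ is
$$Q_x^t\triangleq Q_xR_t=e^{-t}Q_x+(1-e^{-t})\omega .$$
It is symmetric, its transition probabilities are at least $q$, and $Q_x^tR_s=Q_x^{t+s}$. For a binary symmetric channel (BSC) with crossover probability $p$, level $t$ is the BSC with $1-2p_t=e^{-t}(1-2p)$.

We write $Q^t_{\mathbf X}$ for Willie's output law when the input is $\mathbf X$. For a set $A\subseteq\mathbb F_2^n$, we write $Q_A^t$ and $P_A$ for Willie's and Bob's output laws when the input is uniform on $A$.

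We are given a sequence of linear *innocent codes* $C=C_n$, which Bob can decode with vanishing error probability. The common message $W_2$ is uniform on $C$. When Alice is innocent she sends $W_2$, and Willie observes $Q_C^t$.

In a *scheme*, Alice also has a uniform covert message $W_1$ with $M_1$ values, and she shares with Bob a key $K$ of any length. The variables $W_1,W_2,K$ are independent. Alice generates $\mathbf X$ from them with an arbitrary stochastic encoder. Bob estimates $(W_1,W_2)$ from $(\mathbf Y,K)$ with average error probability $P_e$. A sequence of schemes is *weakly covert at level $t$* if
$$\mathbb D(Q^t_{\mathbf X}\|Q_C^t)=o(\log n)\qquad\text{or}\qquad\mathbb V(Q^t_{\mathbf X},Q_C^t)\to0. \tag{1}$$
Willie knows the code and the scheme, but he is neither told $W_2$ nor required to decode it. By convexity, the conditional criterion of [4] implies (1).

A *supercode scheme* fixes a supercode $C'$ and a linear complement of $C$ in $C'$. The covert message is an element of that complement, and Alice sends $W_1+W_2$. A sequence of such schemes is *strongly covert at level $t$* if
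$$\max_{x\in C'}\mathbb D(Q^t_{x+C}\|Q^t_C)\to0. \tag{2}$$

Let $R_{\rm cov}(t)$ be the supremum of $\liminf\frac1n\log M_1$ over weakly covert schemes with $P_e\to0$. Let $R_{\rm lin}(t)$ be the same supremum over strongly covert supercode schemes. By convexity, $R_{\rm lin}(t)\le R_{\rm cov}(t)$. The covert capacities defined by $\mathbb D\to0$, by $\mathbb D\le\delta$ for a fixed $\delta>0$, or by $\mathbb V\to0$, with or without a key, all lie between these two numbers.

## IV. Preliminaries

Suppose that $U_{C'}$ is transmitted, where $C'$ is a supercode. The *leakage* and the *gain* of $C'$ are
$$\Lambda_t(C')\triangleq\mathbb D(Q_C^t\|Q_{C'}^t)=\mathbb I(U_{C'}\bmod C;\mathbf Z),$$
$$\Gamma(C')\triangleq\mathbb D(P_C\|P_{C'})=\mathbb I(U_{C'}\bmod C;\mathbf Y).$$
The leakage is at most $n$ and is nonincreasing in $t$.

Let $\mathbf Z\sim g$ be arbitrary, and let $\bar g$ be the law of $\mathbf Z+U_{C'}$. For every distribution $r$ that is invariant under shifts by $C'$,
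$$\mathbb D(g\|r)\ge\mathbb D(g\|\bar g)=\mathbb H(\bar g)-\mathbb H(g)=\mathbb I(U_{C'};\mathbf Z+U_{C'}). \tag{3}$$
This holds because invariant functions have the same mean under $g$ and $\bar g$.

For an input $\mathbf X$ and $\epsilon\in(0,1]$, let $C_\epsilon$ be any supercode that minimizes
$$\mathbb H(\mathbf X\bmod C')+\epsilon\dim(C'/C). \tag{4}$$
The same kind of minimization is used in [15]. Comparison with $C'=\mathbb F_2^n$ gives
$$\mathbb H(\mathbf X\bmod C_\epsilon)\le\epsilon n. \tag{5}$$
Our first lemma says that adding $\mathbf X$ removes a fixed fraction of the leakage of $C_\epsilon$, however small that leakage is.

**Lemma 1.** *For every $\eta\in(0,1]$ there is $c_\eta\in(0,\frac12]$, depending only on $\eta$, such that for all $n$, $C$, $\mathbf X$, $\epsilon\in(0,1]$, and $t\ge0$,*
$$\mathbb D\big(Q^t_{\mathbf X+U_C}\big\|Q^t_{\mathbf X+U_{C_\epsilon}}\big)\le(1-c_\eta\epsilon^{1+\eta})\,\Lambda_t(C_\epsilon).$$

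The second lemma lets us replace a nearly innocent law by the innocent one, at the price of some extra noise.

**Lemma 2.** *Let $t\ge0$ and $0<s\le1$. For all distributions $g,r$ on $\mathcal Z^n$ such that $g$ is invariant under shifts by $C$,*
$$\mathbb D(Q_C^{t+s}\|rR_s)\le\mathbb D(g\|r)+\frac bs\,\mathbb D(g\|Q_C^t).$$

The third lemma turns a supercode of modest leakage into a nearly invisible one.

**Lemma 3.** *Let $t\ge0$ and $s>0$. There is $c>0$, depending only on $t$, $s$, and Willie's channel, with the following property. For every $C\subseteq C'$, $\alpha\in(0,1)$, and $M>1$, there is a subspace $C''$ with $C\subseteq C''\subseteq C'$ and*
$$\dim(C'/C'')\le\frac{2\Lambda_t(C')}{\alpha},\qquad \mathbb V(Q_C^{t+2s},Q_{C''}^{t+2s})\le\sqrt{M\alpha^c}+\frac{\Lambda_t(C')+1}{\log M}.$$

Lemmas 1–3 are proved in Appendices A–C. The first two combine into the estimate on which both converses rest.

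**Lemma 4.** *Let $0<s\le1$ and $\tau=c_\eta\epsilon^{1+\eta}$. If $\mathbb D(Q^t_{\mathbf X}\|Q_C^t)\le\delta$, then*
$$\Lambda_{t+s}(C_\epsilon)\le\frac{4b\delta}{s\tau^2}. \tag{6}$$
*If $\mathbb V(Q^t_{\mathbf X},Q_C^t)\le v\le\tau/2$, then*
$$\Lambda_{t+s}(C_\epsilon)\le\frac{48\,b\,\mathbb H_b(v)}{s\tau^2}. \tag{7}$$

*Proof.* Write $\Lambda_u=\Lambda_u(C_\epsilon)$, and let a bar denote averaging over shifts by $C_\epsilon$. Fix $u\ge t$ and $0<\sigma\le1$, and put $g=Q^u_{\mathbf X+U_C}$. By data processing, $g$ is at least as close to $Q_C^u$ as $Q^t_{\mathbf X}$ is to $Q_C^t$, in either measure.

Apply Lemma 2 with $r=\bar g$. Since $\bar gR_\sigma$ is $C_\epsilon$-invariant, (3) and Lemma 1 give
$$\Lambda_{u+\sigma}\le\mathbb D(g\|\bar g)+\frac{b\delta}\sigma\le(1-\tau)\Lambda_u+\frac{b\delta}\sigma. \tag{8}$$
Let $\rho=\sqrt{1-\tau}$ and $t_j=t+s\rho^j$. Use (8) to bound $\Lambda_{t_j}$ in terms of $\Lambda_{t_{j+1}}$ for each $j\ge0$. Since $\Lambda_u\le n$, iteration yields
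$$\Lambda_{t+s}\le\sum_{j\ge0}\rho^{2j}\frac{b\delta}{s(1-\rho)\rho^j}=\frac{b\delta}{s(1-\rho)^2}.$$
This proves (6), because $1-\rho\ge\tau/2$.

For (7), let $v'=\mathbb V(g,Q_C^u)\le v$ and $g'=\min\{g,Q_C^u\}/(1-v')$. This distribution is $C$-invariant, and
$$\mathbb D(g'\|Q_C^u)\le\log\frac1{1-v}\le2v\le\mathbb H_b(v).$$
The law $g$ is a mixture of two laws in which $g'$ has weight $1-v'$. Revealing the mixture label increases the mutual information in (3) by at most $\mathbb H_b(v)$. Hence
$$\mathbb D(g'\|\bar g')\le\frac{(1-\tau)\Lambda_u+\mathbb H_b(v)}{1-v}\le\Big(1-\frac\tau2\Big)\Lambda_u+2\mathbb H_b(v).$$
Applying Lemma 2 to $g'$ and $\bar g'$ gives $\Lambda_{u+\sigma}\le(1-\tau/2)\Lambda_u+3b\,\mathbb H_b(v)/\sigma$. The same iteration proves (7). ∎

## V. Main result

Define
$$L(t)\triangleq\liminf_{n\to\infty}\frac1n\max\big\{\Gamma(C'):\ C'\text{ is a supercode of }C_n,\ \Lambda_t(C')\le1\big\}.$$
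This function is nondecreasing, so it has at most countably many discontinuities.

**Theorem 1.** *For the model of Section III and all $0\le t<t'$,*
$$R_{\rm lin}(t)\le R_{\rm cov}(t)\le R_{\rm lin}(t'),\qquad R_{\rm lin}(t)\le L(t)\le R_{\rm lin}(t'). \tag{9}$$
*Consequently, at every $t>0$ at which $L$ is continuous,*
$$R_{\rm cov}(t)=R_{\rm lin}(t)=L(t).$$

We deduce this from an achievability theorem and a converse.

**Theorem 2.** *For the model of Section III, let $C'=C'_n$ be supercodes with $\Lambda_t(C')=o(\log n)$ or $\mathbb V(Q_C^t,Q_{C'}^t)\to0$. For every $t'>t$, there are supercode schemes that are strongly covert at level $t'$, with $P_e\to0$ and*
$$\log M_1\ge\Gamma(C')-O(n^{2/3}).$$

*Proof.* Let $s=\min\{1,(t'-t)/3\}$.

*a) Removal of visible directions.* Under the first hypothesis, apply Lemma 3 with $\alpha=n^{-1/2}$ and $M=n^{c/4}$. Under the second, take $C''=C'$. In both cases,
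$$v_n\triangleq\mathbb V(Q_C^{t+2s},Q_{C''}^{t+2s})\to0.$$
By the chain rule, $\Gamma(C')-\Gamma(C'')\le\dim(C'/C'')=o(\sqrt n\log n)$.

*b) Covertness analysis.* Let $x\in C''$. Since $Q_{C''}^{t+2s}$ is invariant under the shift by $x$, the triangle inequality gives $\mathbb V(Q_C^{t+2s},Q_{x+C}^{t+2s})\le2v_n$. Let $g$ be the normalized pointwise minimum of these two laws. It is $C$-invariant, and its divergence from each of them is at most $-\log(1-2v_n)$. Lemma 2 with $r=Q^{t+2s}_{x+C}$ gives
$$\mathbb D(Q_C^{t+3s}\|Q_{x+C}^{t+3s})\le\Big(1+\frac bs\Big)\log\frac1{1-2v_n}.$$
Shifting by $x$ exchanges the two arguments of the divergence. Thus every supercode contained in $C''$ satisfies (2) at level $t'$.

*c) Concentration of the information density.* Let $A$ be any linear code. Any $A$-invariant function of $\mathbf y$ has the same law under $P_A$ as under the product measure $P_{\{0\}}$. This applies to $\log P_A(\mathbf y)$ and to
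$$\log P_A(\mathbf y)-\log P_A(\mathbf y_{\sim i})=\log P_A(y_i|\mathbf y_{\sim i}),$$
where $\mathbf y_{\sim i}$ omits coordinate $i$. The last quantity has second moment at most $2|\mathcal Y|$, because $p\log^2p\le2$ on $[0,1]$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\big(\log P_A(\mathbf Y)\big)\le2|\mathcal Y|n. \tag{10}$$
For $x\in C''$, define $\imath(x;\mathbf y)=\log\big(P_{x+C}(\mathbf y)/P_{C''}(\mathbf y)\big)$. Under $P_C$, the variable $\imath(0;\mathbf Y)$ has mean $\Gamma(C'')$ and variance at most $8|\mathcal Y|n$.

*d) Reliability analysis.* Let $k=\lfloor\Gamma(C'')-2n^{2/3}\rfloor$. If $k<1$, use the trivial supercode $C$. Otherwise, draw a uniformly random linear map $\psi:\mathbb F_2^k\to C''$. Bob looks for the unique $w$ with $\imath(\psi(w);\mathbf Y)\ge k+n^{2/3}$.

By shift symmetry, the error probability does not depend on the transmitted $w$, so assume that $w=0$. For $w'\neq0$, the vector $\psi(w')$ is uniform on $C''$ and independent of $\mathbf Y$, so $\mathbb E\,2^{\imath(\psi(w');\mathbf Y)}=1$. Chebyshev's and Markov's inequalities bound the expected error probability by
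$$8|\mathcal Y|n^{-1/3}+2^{-n^{2/3}}.$$
Fix a map $\psi$ that meets this bound. Once the bound is below 1, we have $\psi(w')\notin C$ for all $w'\ne0$, since otherwise the decoder would always fail. Hence the image of $\psi$ defines a supercode scheme with $M_1=2^k$. After finding $w$, Bob shifts his observation by $\psi(w)$ and applies the decoder of $C$. ∎

**Theorem 3.** *For the model of Section III, consider any schemes that are weakly covert at level $t$ and have $P_e\to0$. For every $t'>t$, there are supercodes $C'=C'_n$ with*
$$\Lambda_{t'}(C')=o(\log n),\qquad\log M_1\le\Gamma(C')+o(n).$$

*Proof.* Let $\mathbf X$ be the channel input, averaged over the messages, the key, and the encoder's randomness. Apply Lemma 4 with $\eta=1$ and $s=\min\{1,t'-t\}$. If $\epsilon_n\to0$ slowly enough, either alternative in (1) implies that $C'=C_{\epsilon_n}$ has $\Lambda_{t'}(C')=o(\log n)$.

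By Fano's inequality,
$$(1-P_e)(\log M_1+\dim C)-1\le\mathbb I(W_1W_2;\mathbf Y|K)\le\mathbb I(\mathbf X;\mathbf Y)\le n.$$
Thus $\log M_1+\dim C\le\mathbb I(\mathbf X;\mathbf Y)+o(n)$. Put $T=\mathbf X\bmod C'$. We have $\mathbb H(\mathbf Y|T)\le\mathbb H(\mathbf Y+U_{C'}|T)=\mathbb H(P_{C'})$. Together with (5), this gives
$$\mathbb I(\mathbf X;\mathbf Y)\le\mathbb H(T)+\mathbb H(P_{C'})-\mathbb H(P_{\{0\}})\le\epsilon_nn+\Gamma(C')+\dim C,$$
because $\Gamma(C')=\mathbb H(P_{C'})-\mathbb H(P_C)$ and $\mathbb H(P_C)-\mathbb H(P_{\{0\}})\le\dim C$. ∎

*Proof of Theorem 1.* Theorem 2 gives $L(t)\le R_{\rm lin}(t')$. Applying Theorem 3 with a level strictly between $t$ and $t'$, and then Theorem 2, gives $R_{\rm cov}(t)\le R_{\rm lin}(t')$.

For strongly covert supercode schemes, convexity and shift symmetry give
$$\Lambda_t(C')\le\max_{x\in C'}\mathbb D(Q_C^t\|Q_{x+C}^t)\to0,$$
and Fano's inequality gives $\Gamma(C')\ge(1-P_e)\log M_1-1$. Hence $R_{\rm lin}(t)\le L(t)$, which completes (9). For $t>0$, it follows that $L(t^-)\le R_{\rm lin}(t)\le R_{\rm cov}(t)\le L(t^+)$. ∎

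**Remark 1.** In Theorem 2, reliability and covertness hold for each covert message. The zero coset can therefore be reserved for the absence of a message, so that Bob also learns whether Alice is active, as in [4]. Moreover, (2) implies $\mathbb I(W_1;\mathbf Z)\to0$ for every distribution of $W_1$, so secrecy of the covert message costs no rate.

When the covert capacity is zero, Lemma 4 still bounds the number of covert bits. For $\delta>0$, define
$$\Phi_t(\delta)\triangleq\max_{C'\supseteq C}\ \frac{\dim(C'/C)}{\sqrt{\max\{1,\Lambda_t(C')/\delta\}}}.$$

**Theorem 4.** *For every $\eta\in(0,1]$ there is a constant $B_\eta$, depending only on $\eta$, with the following property. For the channels of Section III, every linear code $C\subseteq\mathbb F_2^n$, every $s\in(0,1]$, and every scheme with $\mathbb D(Q_{\mathbf X}^t\|Q_C^t)\le\delta$,*
$$(1-P_e)\log M_1\le3+B_\eta\sqrt{b/s}\;n^\eta\,\Phi_{t+s}(\delta).$$

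*Proof.* Let $\mathcal B_u$ be the union of the cosets of $C$ that have probability at least $2^{-u}$ under $\mathbf X$, so that $|\mathcal B_u|\le2^u|C|$. For a fixed key and input, the probabilities of Bob's possible decisions sum to one. Therefore
$$\mathbb P(\text{Bob is correct},\ \mathbf X\in\mathcal B_u)\le\frac{|\mathcal B_u|}{M_1|C|}\le\frac{2^u}{M_1}.$$
It follows that
$$\mathbb H(\mathbf X\bmod C)=\int_0^\infty\mathbb P(\mathbf X\notin\mathcal B_u)\,du\ge\int_0^{\log M_1}\Big(1-P_e-\frac{2^u}{M_1}\Big)du\ge(1-P_e)\log M_1-2.$$

Let $F(\epsilon)$ be the minimum of (4). This function is continuous and piecewise linear, and $F'(\epsilon)=\dim(C_\epsilon/C)$ except at finitely many points. We have $F(0)=0$. We also have $F(1)=\mathbb H(\mathbf X\bmod C)$, since $\mathbb H(\mathbf X\bmod C)\le\mathbb H(\mathbf X\bmod C')+\dim(C'/C)$. By (6),
$$\dim(C_\epsilon/C)\le\frac{2\sqrt{b/s}}{c_\eta\epsilon^{1+\eta}}\,\Phi_{t+s}(\delta).$$
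Integrate this bound over $[1/n,1]$, and the bound $\dim(C_\epsilon/C)\le n$ over $[0,1/n]$. The theorem follows with $B_\eta=2/(\eta c_\eta)$. ∎

**Remark 2.** For $C=\{0\}$, a supercode of dimension $k$ has $k$ independent uniform coordinates, so its leakage is $\Omega(k)$. Then $\Phi_t(\delta)=O(\sqrt{n\delta})$, and Theorem 4 recovers the usual square-root bound up to the factor $n^\eta$.

**Example 1.** Let $D_n$ be linear codes whose duals are spanned by words of weight at most a constant $d$. Low-density parity-check codes with bounded check degree and $D_n=\mathbb F_2^n$ both qualify. Suppose that a uniform input on $D_n$ yields limiting information rates $I_B$ at Bob and $I_W$ at Willie at level $t$, and let $I_W<R<I_B$.

Let $C_n$ be the kernel of a uniformly random linear map from $D_n$ to a space of dimension $\dim D_n-\lceil nR\rceil$. The information densities concentrate by (10), which holds for both channels. Random binning and the leftover hash lemma then provide realizations of limiting rate $R$ that Bob can decode and for which $\mathbb V(Q^t_{C_n},Q^t_{D_n})\to0$. Theorem 2 achieves the rate $\lim\Gamma(D_n)/n=I_B-R$ at every level $t'>t$.

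A supercode not contained in $D_n$ violates a check of weight at most $d$. On Willie's observation, that check is unbiased under the supercode, while its bias under $C_n$ is bounded away from zero. Strongly covert supercodes thus eventually lie in $D_n$, and (9) gives
$$R_{\rm cov}(t')=I_B-R\qquad\text{for all }t'>t.$$
The same argument shows that the covert capacity is zero at every noise level if the dual of $C_n$ itself is spanned by words of bounded weight.

**Example 2.** Let Bob's channel be noiseless, and let Willie's be a BSC at level 0 with $\rho=1-2p\in(0,1)$. Fix $\delta>0$ and $\beta\in(0,\frac12)$. Let $C$ be the direct sum of $m$ even-weight codes of length $\ell=\lceil\beta\log m/\log(1/\rho)\rceil$, so that $n=m\ell$.

A supercode with $\dim(C'/C)=k$ has $k$ blocks whose parities are independent and uniform. Its leakage at level $s$ is therefore at least $\frac k2(e^{-s}\rho)^{2\ell}$. Hence $\Phi_s(\delta)\le\sqrt{2\delta m}\,e^{s\ell}\rho^{-\ell}$. Since $s$ and $\eta$ are arbitrary, Theorem 4 gives $\log M_1\le n^{1/2+\beta+o(1)}$ when $P_e\to0$.

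For a matching scheme, let the key select each block independently with probability $\alpha=\frac12\sqrt{\delta/m}\,\rho^{-\ell}$. In each selected block, Alice adds a one-time-padded bit to the last coordinate. This carries $\lfloor\alpha m/2\rfloor$ bits with vanishing error probability. The block parities are a sufficient statistic for Willie. They are independent, with bias $(1-\alpha)\rho^\ell$ in place of $\rho^\ell$. For large $m$, the divergence is at most
$$m(\log e)\frac{\alpha^2\rho^{2\ell}}{1-\rho^{2\ell}}\le\delta.$$
The optimal number of covert bits is thus $n^{1/2+\beta+o(1)}$.

## Appendix A: Proof of Lemma 1

We use three known results. Let $G$ be a vector space. For $G$-valued variables, the Ruzsa distance is $d[E;F]=\mathbb H(E'+F')-\frac12\mathbb H(E)-\frac12\mathbb H(F)$, where $E',F'$ are independent copies of $E,F$. We write $E_k$ for the sum of $k$ independent copies of $E$.

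**(PFR)** [11, Theorem 1.8]. For every $E$ there is a subspace $A$ with $d[E;U_A]\le11\,d[E;E]$. Equivalently,
$$\mathbb H(E\bmod A)+\big[\dim A-\mathbb H(E\,|\,E\bmod A)\big]\le22\big[\mathbb H(E_2)-\mathbb H(E)\big].$$
Both terms on the left are nonnegative.

**(BSG)** [11, Lemma A.2]. For jointly distributed $E,F$, the average over $z\sim E+F$ of $d[(E|E+F=z);(F|E+F=z)]$ is at most $3\mathbb I(E;F)+2\mathbb H(E+F)-\mathbb H(E)-\mathbb H(F)$.

**(CZ)** [12, Theorem 1.2, for two equal laws]. For every $\zeta>0$ there is $L_\zeta\ge1$ such that every $E$ admits a subspace $A$ with $\dim A\le2L_\zeta\mathbb H(E)$ and
$$\mathbb H(E_2\bmod A)\ge2\mathbb H(E\bmod A)-2\zeta\,\mathbb H(E).$$

An *additive channel* $\mathsf W$ on $G$ maps $x$ to $(x+S,\Theta)$, where $(S,\Theta)$ is finitely valued and independent of the input. Let $\mathbb I(E;\mathsf W)$ be the mutual information between the input $E$ and the output. For a subspace $A$, define
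$$I_A(\mathsf W)=\mathbb I(U_A;\mathsf W),\qquad I(\mathsf W)=I_G(\mathsf W)=\dim G-\mathbb H(S|\Theta),$$
$$I^A(\mathsf W)=I(\mathsf W)-I_A(\mathsf W)=\operatorname{codim}A-\mathbb H(S\bmod A|\Theta).$$
The last quantity is the information that the output carries about the coset of a uniform input. We call $\mathsf W$ *$\gamma$-spread* if $I^A(\mathsf W)\le\gamma\operatorname{codim}A$ for all $A$. This property passes to degraded channels.

The following channels are again additive, up to equivalence.

- The restriction $\mathsf W_A$ has inputs in $A$. Here $S\bmod A$ joins the side information.
- The quotient $\mathsf W/A$ on $G/A$ has noise $S\bmod A$. For $B\supseteq A$, it satisfies $I_{B/A}(\mathsf W/A)=I_B(\mathsf W)-I_A(\mathsf W)$.
- The channel $\mathsf W^m$ consists of $m$ independent uses with the same input. Its noise is $S_1$ and its side information is $(S_1+S_j,\Theta_j)_{j\le m}$.
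- Arıkan's transforms [16] are $\mathsf W^+=\mathsf W^2$ and $\mathsf W^-$. The latter has noise $S_1+S_2$ and side information $(\Theta_1,\Theta_2)$, and it is degraded from $\mathsf W$.

The chain rule and data processing give
$$I(\mathsf W^+)+I(\mathsf W^-)=2I(\mathsf W),\qquad\mathbb I(E;\mathsf W^m)\le m\,\mathbb I(E;\mathsf W),\qquad\mathbb I(E_k;\mathsf W)\le k\,\mathbb I(E;\mathsf W),$$
$$I(\mathsf W^m)\ge I((\mathsf W_A)^m)+I((\mathsf W/A)^m). \tag{11}$$

*a) One polarization step.* We claim that if $\mathsf W^+$ is $\gamma$-spread, with $\gamma>0$, then
$$I(\mathsf W^-)\le\frac{264}{265}\cdot\frac{I(\mathsf W^{--})+I(\mathsf W^{+-})}2+\frac{4\gamma}{265}I(\mathsf W), \tag{12}$$
where transforms are applied from left to right. The proof adapts the endgame of [11] and the local-to-global argument of [12], with intersections of subspaces in place of sums.

Take four independent copies $(S_i,\Theta_i)$, and put $\Sigma=(S_1+\dots+S_4,\Theta_1,\dots,\Theta_4)$. Then
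$$\iota\triangleq\mathbb I(S_1+S_2;S_1+S_3|\Sigma)=I(\mathsf W^{+-})-I(\mathsf W^{-+})\ge0.$$
Let $y=(S_1+S_3,\Theta_1,\Theta_3)$ and $y'=(S_2+S_4,\Theta_2,\Theta_4)$. These are independent and identically distributed. Given them, $S_1$ and $S_2$ are independent, with laws that we denote by $\mu_y$ and $\mu_{y'}$.

Apply (BSG) to $(S_1+S_2,S_2+S_3)$ given $\Sigma$, and average. By permutation symmetry, its right side averages to $3\iota$. Given $(y,y')$, the two variables differ by a constant. Thus the average Ruzsa distance of $\mu_y*\mu_{y'}$ from itself is at most $3\iota$.

Apply (PFR) to each law $\mu_y*\mu_{y'}$ to obtain a subspace $A(y,y')$. Let $a_1,a_2$ be the averages of the two terms on the left of (PFR). Then $a_1+a_2\le66\iota$, and
$$I(\mathsf W^{+-})=\mathbb E\operatorname{codim}A(y,y')+a_2-a_1. \tag{13}$$
Convolution does not decrease entropy, so $\mathbb E\,\mathbb H(\mu_y\bmod A(y,y'))\le a_1$, and likewise for $\mu_{y'}$.

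Write $\Delta(\mu,A)=\operatorname{codim}A-\mathbb H(\mu\bmod A)$. This is nonincreasing in $A$, and $\mathbb E\Delta(\mu_y,A)=I^A(\mathsf W^+)$ for fixed $A$. Let $y_1,y_2,\dots$ be independent copies of $y$, independent of $y'$. Put
$$A_i=A(y_i,y'),\qquad V_r=A_1\cap\dots\cap A_r,\qquad\phi(r)=\mathbb E\operatorname{codim}V_r,$$
with $V_0=G$. Subadditivity of entropy gives
$$\phi(r)=\mathbb E\,\mathbb H(\mu_{y'}\bmod V_r)+\mathbb E\Delta(\mu_{y'},V_r)\le ra_1+I(\mathsf W^+). \tag{14}$$
Let $\ell=\lceil1/\gamma\rceil$. Some $r\in\{0,\dots,\ell-1\}$ satisfies $\phi(r+1)-\phi(r)\le\phi(\ell)/\ell\le a_1+\gamma I(\mathsf W^+)$. Since $y_{r+1}$ is independent of $V_r$,
$$\begin{aligned}\gamma\phi(r)\ge\mathbb E\,I^{V_r}(\mathsf W^+)&\ge\mathbb E\Delta(\mu_{y_{r+1}},V_r+A_{r+1})\\&\ge\mathbb E\operatorname{codim}A(y,y')-\big(\phi(r+1)-\phi(r)\big)-a_1.\end{aligned}$$
The last step uses $\operatorname{codim}(V_r+A_{r+1})=\operatorname{codim}V_r+\operatorname{codim}A_{r+1}-\operatorname{codim}V_{r+1}$.

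By (14) and $\gamma r\le1$, we obtain $\mathbb E\operatorname{codim}A(y,y')\le3a_1+2\gamma I(\mathsf W^+)$. Substituting in (13),
$$I(\mathsf W^-)\le I(\mathsf W^{-+})\le I(\mathsf W^{+-})\le132\iota+4\gamma I(\mathsf W).$$
Finally, $\iota=I(\mathsf W^{--})+I(\mathsf W^{+-})-2I(\mathsf W^-)$. Rearranging gives (12).

*b) Repeated observations of a spread channel.* Suppose that $\mathsf W^{2^j}$ is $\gamma_j$-spread for $1\le j\le J$, where $\gamma_j>0$ and $\sum_j\gamma_j\le4$. We claim that
$$I(\mathsf W^{2^J})\ge2^{J-280}I(\mathsf W). \tag{15}$$
Let $\xi_j\in[0,1]$ be the supremum of $I(\mathsf Y^-)/I(\mathsf Y)$ over additive channels $\mathsf Y$ degraded from $\mathsf W^{2^j}$, with $0/0=0$. For such a channel, both $\mathsf Y^+$ and $\mathsf Y^-$ are degraded from $\mathsf W^{2^{j+1}}$. Hence (12) gives
$$265\,\xi_j\le264\,\xi_{j+1}+4\gamma_{j+1}\qquad(0\le j<J).$$
Summing yields $\sum_{j<J}\xi_j\le264+16=280$. Moreover,
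$$I(\mathsf W^{2^{j+1}})\ge(2-\xi_j)I(\mathsf W^{2^j})\ge2^{1-\xi_j}I(\mathsf W^{2^j}),$$
and (15) follows by iteration.

*c) Amplification.* Let $c_0=2^{-285}$, $\kappa\in(0,1]$, and $m=\lceil1/\kappa\rceil$. We claim that
$$I_A(\mathsf W)\ge\kappa\dim A\ \text{ for all }A\quad\Longrightarrow\quad I_A(\mathsf W^m)\ge c_0\dim A\ \text{ for all }A. \tag{16}$$
The hypothesis passes to restrictions, so it suffices to treat $A=G$. We use induction on $N=\dim G$, the case $N=0$ being trivial.

Let $\kappa'\ge\kappa$ be the minimum of $I_A(\mathsf W)/\dim A$ over $A\neq\{0\}$. If a proper subspace $A$ attains it, then $\mathsf W_A$ and $\mathsf W/A$ both satisfy the hypothesis, and (11) completes the induction.

Otherwise, $I(\mathsf W)=\kappa'N$. The claim is immediate if $\kappa'>1/16$. If $\kappa'\le1/16$, choose $J\ge1$ with $1/16<2^J\kappa'\le1/8$, and set $\gamma_j=2^{(j-J)/2}$, so that $\sum_{j=1}^J\gamma_j\le4$. Choose a subspace $V$ that minimizes
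$$\operatorname{codim}V+\sum_{j=1}^J\frac{I_V(\mathsf W^{2^j})}{\gamma_j}.$$
Comparison with $G$ gives $\operatorname{codim}V\le\kappa'N\sum_j2^j/\gamma_j=2^J\kappa'N\sum_j\gamma_j\le N/2$. Comparison with any $V'\subseteq V$ gives
$$\sum_j\frac{I_V(\mathsf W^{2^j})-I_{V'}(\mathsf W^{2^j})}{\gamma_j}\le\dim(V/V').$$
All terms are nonnegative, so each $(\mathsf W_V)^{2^j}$ is $\gamma_j$-spread. Since $2^J\le m$, (15) yields
$$I(\mathsf W^m)\ge I_V(\mathsf W^{2^J})\ge2^{J-280}\kappa'N/2\ge c_0N.$$

*d) From subspaces to arbitrary inputs.* Let $\mathsf Y$ be an additive channel on a space of dimension $N\ge1$, with $I_A(\mathsf Y)\ge c_0\dim A$ for all $A$. Let $E$ have positive entropy, and put $\lambda=\mathbb I(E;\mathsf Y)$. For every $k$ and $A$, the chain rule and data processing give
$$c_0\dim A\le\mathbb I(E_k+U_A;\mathsf Y)\le k\lambda+\mathbb H(E_k+U_A)-\mathbb H(E_k).$$
The entropy difference equals $\dim A-\mathbb H(E_k|E_k\bmod A)$. Choosing $A$ by (PFR) for $E_k$, we get
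$$c_0\mathbb H(E_k)\le c_0\dim A+\mathbb H(E_k\bmod A)\le k\lambda+22\big[\mathbb H(E_{2k})-\mathbb H(E_k)\big].$$
Take the first $k\in\{1,2,4,\dots\}$ with $\mathbb H(E_{2k})\le(1+c_0/44)\mathbb H(E_k)$. Entropies are at most $N$, so $k\le(N/\mathbb H(E))^a$, where $a=1/\log(1+c_0/44)$. Thus
$$\lambda\ge\frac{c_0\mathbb H(E_k)}{2k}\ge\frac{c_0}2N\Big(\frac{\mathbb H(E)}N\Big)^{1+a}. \tag{17}$$

We now improve the exponent. Choose $\zeta>0$ with $\log(2-4\zeta)=1/(1+\eta)$. Take instead the first power of two $k$ with $\mathbb H(E_{2k})\le(2-4\zeta)\mathbb H(E_k)$, and put $h=\mathbb H(E_k)$. Then $k\le(h/\mathbb H(E))^{1+\eta}$.

Applied to $E_k$, (CZ) gives a subspace $A$ with $\dim A\le2L_\zeta h$ and $\mathbb H(E_k|E_k\bmod A)\ge\zeta h$. Translate each conditional law of $E_k$ into $A$, apply (17) to $\mathsf Y_A$, and use Jensen's inequality. This gives
$$k\lambda\ge\mathbb I(E_k;\mathsf Y|E_k\bmod A)\ge c'h,\qquad c'\triangleq\frac{c_0\zeta}2\Big(\frac\zeta{2L_\zeta}\Big)^a.$$
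Since $h\le N$, we obtain $\lambda\ge c'N(\mathbb H(E)/N)^{1+\eta}$.

Set $c_\eta=c'/2$. Suppose that $\mathsf W$ satisfies the hypothesis of (16), and take $\mathsf Y=\mathsf W^m$, where $m\le2/\kappa$. For any pair $(E,T)$ independent of the channel noise, another use of Jensen's inequality gives
$$\mathbb I(E;\mathsf W|T)\ge c_\eta\,\kappa N\Big(\frac{\mathbb H(E|T)}N\Big)^{1+\eta}. \tag{18}$$
This also holds trivially for $\kappa=0$.

*e) Arbitrary additive channels.* Suppose that $\mathbb H(E\bmod A|T)\ge\epsilon\operatorname{codim}A$ for all subspaces $A$ of $G$. We claim that every additive channel $\mathsf W$ on $G$ satisfies
$$\mathbb I(E;\mathsf W|T)\ge c_\eta\epsilon^{1+\eta}I(\mathsf W). \tag{19}$$
We split $G$ along critical subspaces, as in the theory of Brascamp–Lieb inequalities [17]. Starting from $G_0=\{0\}$, choose $G_i\supsetneq G_{i-1}$ to minimize
$$\kappa_i=\frac{I_{G_i}(\mathsf W)-I_{G_{i-1}}(\mathsf W)}{N_i},\qquad N_i=\dim(G_i/G_{i-1}),$$
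until $G$ is reached. Minimality implies $0\le\kappa_1\le\kappa_2\le\dots\le1$. It also implies that $\mathsf W/G_{i-1}$, restricted to $G_i/G_{i-1}$, satisfies the hypothesis of (16) with $\kappa_i$. Moreover, $\sum_i\kappa_iN_i=I(\mathsf W)$.

Let $h_i=\mathbb H(E\bmod G_{i-1}|E\bmod G_i,T)$. Expand $\mathbb I(E;\mathsf W|T)$ by the chain rule along these quotients. In the $i$th term, reduce the output modulo $G_{i-1}$ and apply (18). The tangent line to $x^{1+\eta}$ at $\epsilon$ then gives
$$\mathbb I(E;\mathsf W|T)\ge c_\eta\sum_i\kappa_iN_i\Big(\frac{h_i}{N_i}\Big)^{1+\eta}\ge c_\eta\epsilon^{1+\eta}I(\mathsf W)+c_\eta(1+\eta)\epsilon^\eta\sum_i\kappa_i(h_i-\epsilon N_i).$$
Each tail sum $\sum_{i\ge j}(h_i-\epsilon N_i)$ equals $\mathbb H(E\bmod G_{j-1}|T)-\epsilon\operatorname{codim}G_{j-1}$, which is nonnegative. Since the $\kappa_i$ are nonnegative and nondecreasing, summation by parts shows that the last sum is nonnegative. This proves (19).

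*f) Application to the code.* Let $G=C_\epsilon/C$. Let $\mathsf W$ be Willie's $n$-letter channel at level $t$, taken modulo $C$ and restricted to $G$. Then $I(\mathsf W)=\Lambda_t(C_\epsilon)$.

Let $T=\mathbf X\bmod C_\epsilon$, fix a representative $x_T$ of each coset, and put $E=(\mathbf X+x_T)\bmod C$. For $C\subseteq A\subseteq C_\epsilon$, minimality in (4) gives $\mathbb H(\mathbf X\bmod A|T)\ge\epsilon\dim(C_\epsilon/A)$. Hence (19) applies.

Let $\mathbf Z$ be Willie's output for the input $\mathbf X+U_C$. Then $\mathbb I(E;\mathsf W|T)=\mathbb H(\mathbf Z|T)-\mathbb H(Q_C^t)$. By (3), and since $U_{C_\epsilon}$ is independent of $T$, the divergence in Lemma 1 is at most
$$\mathbb I(U_{C_\epsilon};\mathbf Z+U_{C_\epsilon}|T)=\mathbb H(Q^t_{C_\epsilon})-\mathbb H(\mathbf Z|T)=\Lambda_t(C_\epsilon)-\mathbb I(E;\mathsf W|T).$$
The lemma follows from (19). ∎

## Appendix B: Proof of Lemma 2

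*a) One letter.* Let $u$ be a distribution on $\mathcal Z$. Put $v=\mathbb V(u,Q_0^t)$ and $\beta=v/(q+v)$. Since $u\le(1+v/q)Q_0^t$ pointwise, we have $(1-\beta)uR_s\le Q_0^{t+s}$. Hence there is a distribution $\nu$ with
$$(1-\beta)uR_s+\beta\nu=Q_0^{t+s}.$$
The kernel $\mathsf K_u(\cdot|z)=(1-\beta)R_s(\cdot|z)+\beta\nu$ therefore maps $u$ to $Q_0^{t+s}$. Every entry of $R_s$ is at least $sq/2$. Bounding the divergence by the chi-squared distance and using Pinsker's inequality, we obtain, for every $z$,
$$\mathbb D\big(\mathsf K_u(\cdot|z)\|R_s(\cdot|z)\big)\le(\log e)\frac{2\beta^2}{sq}\le\frac bs\,\mathbb D(u\|Q_0^t). \tag{20}$$

*b) Lifting.* Let $\mu=(Q_0^t)^{\otimes n}$ and $\hat g=\mu\cdot g/Q_C^t$. The ratio $g/Q_C^t$ is $C$-invariant, so the average of $\hat g$ over shifts by $C$ is $g$. In particular, $\hat g$ is a distribution and $\mathbb D(\hat g\|\mu)=\mathbb D(g\|Q_C^t)$.

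Draw $\mathbf Z\sim\hat g$, and let $u_i$ be the conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$. Given $\mathbf Z$, draw the symbols $Z_i'\sim\mathsf K_{u_i}(\cdot|Z_i)$ independently. Given all earlier pairs $(Z_j,Z'_j)$, the symbol $Z_i$ still has law $u_i$, so $Z_i'$ has law $Q_0^{t+s}$. Thus $\mathbf Z'\sim(Q_0^{t+s})^{\otimes n}$.

Let $\hat\pi$ be the law of $(\mathbf Z,\mathbf Z')$. Write $\hat g\times R_s$ for the joint law with first marginal $\hat g$ and kernel $R_s$. By (20) and the chain rule,
$$\mathbb D(\hat\pi\|\hat g\times R_s)\le\frac bs\sum_i\mathbb E\,\mathbb D(u_i\|Q_0^t)=\frac bs\,\mathbb D(g\|Q_C^t).$$

*c) Composition.* Shift $\mathbf Z$ and $\mathbf Z'$ by the same uniform codeword of $C$. The resulting law $\pi$ has marginals $g$ and $Q_C^{t+s}$. The same operation maps $\hat g\times R_s$ to $g\times R_s$. Two uses of data processing give
$$\mathbb D(Q_C^{t+s}\|rR_s)\le\mathbb D(\pi\|r\times R_s)=\mathbb D(g\|r)+\mathbb D(\pi\|g\times R_s)\le\mathbb D(g\|r)+\frac bs\,\mathbb D(g\|Q_C^t).\qquad∎$$

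## Appendix C: Proof of Lemma 3

Put $\lambda=\Lambda_t(C')$ and transmit $U=U_{C'}$. Let $\mathbf Z^0$ be the output at level $t$. Obtain $\mathbf Z^1$ from $\mathbf Z^0$, and $\mathbf Z^2$ from $\mathbf Z^1$, by applying $R_s$. Norms of functions of $\mathbf Z^j$ are taken under its law $Q_{C'}^{t+js}$.

*a) Choice of the subspace.* For a character $\chi:C'\to\{\pm1\}$ that is trivial on $C$, define
$$m_\chi=\mathbb E[\chi(U)|\mathbf Z^0],\qquad a_\chi=\mathbb E\,m_\chi^2.$$
Let $C''$ be the common kernel of the characters with $a_\chi>\alpha$. If $k$ of them are linearly independent, their values at $U$ are independent uniform bits. As in the entropic proof of Chang's lemma [18],
$$\lambda\ge\sum_{i=1}^k\mathbb I(\chi_i(U);\mathbf Z^0)\ge\frac12\sum_{i=1}^ka_{\chi_i}\ge\frac{k\alpha}2.$$
Hence $\dim(C'/C'')\le2\lambda/\alpha$.

*b) Contraction of one character.* Say that $F$ has *type $\chi$* if $F(\mathbf z+x)=\chi(x)F(\mathbf z)$ for all $x\in C'$. Let $\mathsf AF=\mathbb E[F(\mathbf Z^1)|\mathbf Z^2]$. This operator commutes with shifts by $C'$, so it preserves types. We claim that, for some $c>0$ depending only on $t$, $s$, and the channel,
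$$\|\mathsf AF\|_2^2\le a_\chi^c\,\|F\|_2^2\qquad\text{for all }F\text{ of type }\chi. \tag{21}$$

Realize the first application of $R_s$ with independent instructions $\mathbf T=(T_1,\dots,T_n)$. With probability $e^{-s}$, the instruction $T_i$ keeps the symbol. Otherwise $T_i=(a',\theta')\sim\omega$, and the symbol $(a,\theta)$ becomes $(a+a',\theta')$. Each instruction commutes with shifts.

Let $\mathbb E_0$ denote expectation given $U=0$. For $F$ of type $\chi$,
$$\mathbb E_0[F(\mathbf Z^1)|\mathbf T]=\mathbb E[\chi(U)F(\mathbf Z^1)|\mathbf T]=\mathbb E[m_\chi F(\mathbf Z^1)|\mathbf T].$$
Since $\mathbf T$ is independent of $\mathbf Z^0$, the Cauchy–Schwarz inequality gives
$$\mathbb E_0\big(\mathbb E_0[F(\mathbf Z^1)|\mathbf T]\big)^2\le a_\chi\|F\|_2^2. \tag{22}$$
Conditioning additionally on $U$, and using Jensen's inequality and the type of $F$, we also have
$$\|\mathsf AF\|_2^2\le\mathbb E_0\big(\mathbb E_0[F(\mathbf Z^1)|\mathbf Z^2]\big)^2,\qquad\|F\|_2^2=\mathbb E_0F(\mathbf Z^1)^2. \tag{23}$$

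Under $\mathbb E_0$, the triples $(T_i,Z_i^1,Z_i^2)$ are independent and identically distributed. Consider mean-zero functions $f(Z_i^1)$ of one letter.

Conditional expectation given $Z_i^2$ multiplies their second moment by at most some $\theta_1<1$, because $(Z_i^1,Z_i^2)$ has full support. Conditional expectation given $T_i$ multiplies it by at least some $\theta_0\in(0,1)$, because this operator is injective. Indeed, its value at $T_i=(a',\theta')$ is $(1-p)f(a',\theta')+pf(a'+1,\theta')$, where $p<1/2$ is the average crossover probability at level $t$.

Choose $c\in(0,1]$ with $\theta_1\le\theta_0^c$, and normalize $\|F\|_2=1$. Let $w_k$ be the squared norm of the degree-$k$ part of the orthogonal Efron–Stein decomposition of $F$ under $\mathbb E_0$. Then $\sum_kw_k=1$. Tensorizing the two one-letter bounds, and using (22), (23), and concavity, we obtain
$$\|\mathsf AF\|_2^2\le\sum_kw_k\theta_1^k\le\Big(\sum_kw_k\theta_0^k\Big)^c\le a_\chi^c.$$
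This proves (21).

*c) Truncation.* Let $\ell_j=Q_C^{t+js}/Q_{C'}^{t+js}$, so that $\ell_2=\mathsf A\ell_1$. Put $F=\ell_1\mathbf 1\{\ell_1\le M\}$. Then $\|F\|_2^2\le M$. Under $Q_C^{t+s}$, the function $\log\ell_1$ has mean at most $\lambda$, and its negative part has mean at most 1. By Markov's inequality,
$$\|\ell_1-F\|_1=Q_C^{t+s}(\ell_1>M)\le\frac{\lambda+1}{\log M}.$$

Since $F$ is $C$-invariant, it is a sum of components whose types are characters trivial on $C$. Components of distinct types are orthogonal, both before and after $\mathsf A$ is applied. Let $\Pi$ denote averaging over shifts by $C''$. The operator $1-\Pi$ retains exactly the types that are nontrivial on $C''$, and all of these have $a_\chi\le\alpha$. By (21),
$$\|(1-\Pi)\mathsf AF\|_2^2\le\alpha^cM.$$
Finally, $\Pi\ell_2=Q_{C''}^{t+2s}/Q_{C'}^{t+2s}$, and both $\Pi$ and $\mathsf A$ are contractions in $L^1$. Therefore
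$$2\,\mathbb V(Q_C^{t+2s},Q_{C''}^{t+2s})=\|(1-\Pi)\ell_2\|_1\le\sqrt{M\alpha^c}+\frac{2(\lambda+1)}{\log M}.\qquad∎$$
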